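# Dilations as Triage Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) show that a classifier validated against an imperfect reference is a *dilation* when the data allow it to be independent of the truth. A dilation has no guaranteed value on its own, and none once the reference result is known. We ask what it is worth when it is used to decide whether to buy the reference. For any test and every $n$, we compute the largest guaranteed value over decision problems with at most $n$ actions, as a fraction of the price of the reference. With two actions, the fraction is positive exactly when some result shifts the probability of a positive reference by more than the corresponding error rate of the reference. With three, it is positive unless the two tests are independent. With four or more, it equals the absolute *apparent* Youden index, however inaccurate the reference is. Chest CT for COVID-19, the leading empirical example of a dilation, is worth up to 8.9% of a PCR test with two actions and 21.9% with three.

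Keywords: Dilation, triage, value of information, partial identification, imperfect reference.
JEL Classification: C44, D81, D83, I18.

## 1 Introduction

A cheap diagnostic test often serves to select the patients who receive an expensive one. The expensive test is commonly the reference against which the cheap one was validated, and it makes errors too.

Obradović and Ziegler (2024) show that these errors can make the cheap *index test* a dilation. The validation study then cannot rule out that the index test is independent of the patient's health. They suggest that regulators may wish to reject such tests. Their revised paper proves that a maximin clinician who is choosing a treatment would not pay for one (Obradović and Ziegler, 2026).

We ask whether this remains true when the clinician can buy the reference after seeing the index test. There are two reasons to expect so. One distribution consistent with the study makes a dilation useless alone. Another makes any index test useless alongside the reference. But these are generally different distributions, and the clinician can exploit the difference.

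Suppose, for instance, that the reference has no false positives and that patients with a negative index test are rarely positive on the reference. Either these patients are mostly healthy, or the reference tends to miss their illness. The study cannot say which. In both cases it is wasteful to order the reference for them.

We measure this effect by the value that the index test delivers under every distribution consistent with the study, divided by the price of the reference. Theorem 1 gives the value in every two-action problem. Whenever it is positive, it is optimal to behave as if the reference were perfect. Our main result, Theorem 2, gives the supremum of the ratio for every number of actions. The formula changes at three actions and at four, and never again. From four actions onward, the accuracy of the reference disappears from it. Theorem 4 shows that the ranking of tests by guaranteed value, uniformly over decision problems, is exactly their ranking as signals of the reference.

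Section 2 contains the model and the main results, Section 3 treats sampling error, and Section 4 revisits chest CT. Section 5 allows other pre-test probabilities, an uncertain reference, and more than two classes. Proofs are in the appendices.

### 1.1 Related Literature

Dilation was formalized by Seidenfeld and Wasserman (1993). We use the identification framework of Obradović (2024) and the characterization of Obradović and Ziegler (2024). The closest result is Obradović and Ziegler (2026, Corollaries 1 and 2), which concerns a problem with no follow-up test. Grünwald and Halpern (2004), Pedersen and Wheeler (2015), Iskandar (2026), and Lim (2026) also study the value of information under sets of probabilities.

Bossuyt et al. (2006) distinguish triage from other uses of a test. With known probabilities, the optimal rule is the threshold rule of Pauker and Kassirer (1980). Liu et al. (2013) study its counterpart for a rationed gold standard, and Manski (2013) studies testing under ambiguous treatment response. With a perfect reference, our formulas reduce to a version of the known fact that the maximal relative value of a binary forecast is its Youden index (Richardson, 2000). Our contribution is the partially identified case, for which we know of no earlier formulas.

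Börgers et al. (2013) and Brooks et al. (2024) study combinations of signals with a known joint law. De Oliveira et al. (2026) assume that each signal's relation to the state is known but their correlation is not. With two states and two actions, they find it optimal to use only the best source. Here the joint law of the tests is known, the relation of one test to the state is not, and the other test is costly.

The proofs borrow three familiar devices: hedging ambiguity by randomization (Raiffa, 1961), rare checks with large stakes (Becker, 1968), and Doeblin's decomposition of a channel (see Makur and Singh, 2024).

## 2 Identification of the Value of a Test

### 2.1 Setting

Let $y\in\{0,1\}$ be the health status and $r\in\{0,1\}$ the reference result. The index test $t$ takes values in a finite set $\mathcal T$, so it may be a score or a panel of classifiers. The study identifies the law of $(t,r)$. Write
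$$m_i=P(t=i)>0,\quad m_{ij}=P(t=i,r=j),\quad q=P(r=1),$$
$$q_i=P(r=1\mid t=i),\quad F_j(i)=P(t=i\mid r=j).$$

**Assumption 1.** *(Known Reference) The specificity $s_0=P(r=0\mid y=0)$ and sensitivity $s_1=P(r=1\mid y=1)$ are known, and $1-s_0<q<s_1$.*

We maintain this assumption until Section 5.2 and write $s=(s_0,s_1)$. It implies $J:=s_0+s_1-1>0$ and identifies the law of $(r,y)$. The prevalence is $p=(q-1+s_0)/J\in(0,1)$. The probabilities $p_j=P(y=1\mid r=j)$ satisfy $p_0<p<p_1$.

The identified set $\mathcal I$ consists of all laws of $(t,r,y)$ with the given $(t,r)$ and $(r,y)$ marginals. It is a polytope. It contains the law $P^\circ$ under which $t$ and $y$ are independent given $r$.

The next assumption is needed only for statements about dilations.

**Assumption 2.** *(Nondegenerate Binary Test) $\mathcal T=\{0,1\}$, every $m_{ij}$ is positive, and $s\ne(1,1)$.*

A test is a *dilation* if, for every pre-test probability in $(0,1)$ and either result, the set of post-test probabilities contains the pre-test probability and at least one other point. Under Assumptions 1 and 2, this holds if and only if $t$ and $y$ are independent under some $P\in\mathcal I$ (Obradović and Ziegler, 2024, Theorem 1).

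### 2.2 Decisions and Guaranteed Value

A *decision problem* consists of a finite set of actions, a payoff $u(a,y)$, and a price $k>0$ for the reference. Patients come from the study population. A *protocol* $\sigma$ observes $t$, decides whether to order $r$, and then chooses an action. It may randomize, and it is *blind* if it ignores $t$.

Let $U(\sigma,P)$ be the expected payoff net of the cost of the reference. Put
$$W=\max_\sigma\min_{P\in\mathcal I}U(\sigma,P),$$
and let $W_0$ be the same quantity for blind protocols.

**Definition 1.** *The* guaranteed value *of the index test is $\Delta=W-W_0$. Its* relative price $\rho_n$ *is the supremum of $\Delta/k$ over decision problems with at most $n$ actions.*

Let $B(P)=\max_\sigma U(\sigma,P)$. The payoff of a blind protocol is constant on $\mathcal I$, and the minimax theorem gives
$$\Delta=\min_{P\in\mathcal I}B(P)-W_0.\tag{1}$$
Thus $\Delta$ is also the sharp lower bound on the ordinary Bayesian value of the test.

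If the reference were unavailable, every dilation would have $\Delta=0$. If it were free, $P^\circ$ would give $\Delta=0$ for every test. The interest lies in intermediate prices.

### 2.3 Two Actions

Consider two actions, neither of them dominant. After subtracting a function of $y$ and rescaling payoffs and price, we have $u(a,y)=a(y-c)$. Here $a=1$ means treatment, $a=0$ means none, and $c\in(0,1)$ is the treatment threshold. Define
$$G(c)=q(p_1-c),\qquad H(c)=(1-q)(c-p_0),\qquad \nu(c)=\min\{G(c),H(c)\}^+,$$
where $x^+=\max\{x,0\}$. Then $\nu(c)$ is the gross value of the reference to a blind clinician.

A clinician who took $r$ to be the truth would compare three expected losses after result $i$:

- $(1-c)q_i$ from not treating;
- $c(1-q_i)$ from treating;
- $k$ from ordering $r$ and following it.

The *naive protocol* picks the smallest. Its apparent loss is
$$L=\mathbb E\min\{(1-c)q_t,\;c(1-q_t),\;k\}.$$

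**Theorem 1.** *In the two-action problem with threshold $c$ and price $k$,*
$$\Delta=\min\{\nu(c),k\}-\min\{\nu(c),L\}.$$
*If $\Delta>0$, the naive protocol attains $W$.*

In particular, if the reference is worth its price on its own, then $\Delta=k-L$. This expression does not involve $s$.

### 2.4 Characterizing the Relative Price

For $\alpha,\beta>0$ with $\alpha+\beta\le1$, define
$$\Gamma(\alpha,\beta)=\mathbb E\Big(1-\frac{q_t}{\alpha}\Big)^++\mathbb E\Big(1-\frac{1-q_t}{\beta}\Big)^+=1-\mathbb E\min\Big\{1,\frac{q_t}{\alpha},\frac{1-q_t}{\beta}\Big\}.$$
The two expressions agree because at most one of the positive parts is nonzero. Let
$$\alpha_*=pJ=q-(1-s_0),\qquad \beta_*=(1-p)J=s_1-q,$$
and let $D=1-\sum_i\min\{F_0(i),F_1(i)\}$. For a binary test,
$$D=|P(t=1\mid r=1)+P(t=0\mid r=0)-1|$$
is the absolute value of the apparent Youden index.

**Theorem 2.** *The relative prices are*
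$$\begin{aligned}
\rho_2&=\Gamma(\alpha_*,\beta_*),\\
\rho_3&=\max\{\Gamma(q,\beta_*),\ \Gamma(\alpha_*,1-q)\},\\
\rho_n&=\Gamma(q,1-q)=D\qquad\text{for all }n\ge4.
\end{aligned}$$
*The supremum $\rho_2$ is attained at $c=p$ and $k=p(1-p)J$.*

The role of the extra actions is as follows. Skipping the reference for a group of patients costs most if the reference is especially accurate in that group. The clinician can insure against this by still testing a small random share of the group and acting more aggressively on the result. One extra action insures the decision to dismiss patients untested. A second insures the decision to treat them untested.

**Remark 1.** *The protocols that give the lower bounds do at least as well as a fixed optimal blind protocol after every result and under every $P\in\mathcal I$. Their gains do not rely on trading one result off against another. For $n\ge3$ they guarantee $(1-\varepsilon)\rho_nk$ with stakes of order $1/\varepsilon$, so half of the supremum needs only moderate stakes.*

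Setting the formulas to zero identifies the worthless tests.

**Corollary 1.** *(i) $\rho_2=0$ if and only if*
$$-(1-s_0)\le q_i-q\le 1-s_1\quad\text{for every }i\in\mathcal T.\tag{2}$$
*(ii) For $n\ge3$, $\rho_n=0$ if and only if $t$ and $r$ are independent.*

If $s_0=1$ or $s_1=1$, then (2) already forces independence, because $\mathbb Eq_t=q$. The next result shows how far dilation limits the price.

**Corollary 2.** *Fix $s\neq(1,1)$ and consider dilations satisfying Assumption 2.*

*(i) For each fixed $q$, the supremum of $\rho_2$ is $\max\{1-s_0,1-s_1\}$.*

*(ii) If the prevalence also varies, the supremum of $\rho_3$ is $1$.*

With three actions, therefore, a dilation can be worth almost the full price of the reference.

### 2.5 Numerical Examples

Table 1 takes $s=(0.9,0.9)$. Rows 1, 2 and 4 are designs from Obradović and Ziegler (2024). Row 2 is worthless with two actions but not with three. Row 3 is a dilation whose two-action price exceeds that of row 4, which is not a dilation.

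*Table 1: Relative prices.*

| $(m_{00},m_{01},m_{10},m_{11})$ in % | Dilation | $\rho_2$ | $\rho_3$ | $\rho_4$ |
|---|---|---|---|---|
| (25, 25, 25, 25) | yes | 0 | 0 | 0 |
| (30, 20, 20, 30) | yes | 0 | 0.1 | 0.2 |
| (9.5, 0.5, 40.5, 49.5) | yes | 0.0875 | 0.1775 | 0.18 |
| (31, 19, 19, 31) | no | 0.05 | 0.145 | 0.24 |

## 3 Estimation and Inference

Standard tools suffice for inference. Suppose the study is an i.i.d. sample of size $N$, with $N_i$ observations of $t=i$. The formulas of Theorem 2 are continuous in the cell probabilities, so their sample analogues are consistent. For $n\ge3$, the hypothesis $\rho_n=0$ is independence in a contingency table. Fisher's exact test applies and requires no knowledge of $s$.

For $n=2$, fix a level $\delta$ and let
$$\eta(x)=\sqrt{\ln\big(2(|\mathcal T|+1)/\delta\big)/(2x)}.$$
Reject $\rho_2=0$ if, for some observed result $i$, the estimate $\hat q_i-\hat q$ is farther than $\eta(N)+\eta(N_i)$ from the interval in (2). Apply Hoeffding's inequality to $\hat q$, and to each $\hat q_i$ conditionally on $N_i$. A union bound shows that the size is at most $\delta$ for every $N$.

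## 4 Application: Chest CT for COVID-19

Table 2 gives the counts of Ai et al. (2020). With $s=(1,0.9)$, their empirical distribution is a dilation (Obradović and Ziegler, 2024, Section 4.1).

*Table 2: CT ($t$) against PCR ($r$).*

| | $r=0$ | $r=1$ | Total |
|---|---|---|---|
| $t=0$ | 105 | 21 | 126 |
| $t=1$ | 308 | 580 | 888 |
| Total | 413 | 601 | 1014 |

For this distribution, Theorem 2 gives
$$\rho_2=\frac{126}{1014}-\frac{21}{601}\approx0.089,\qquad \rho_3=\rho_4=\frac{580}{601}+\frac{105}{413}-1\approx0.219.$$
The first figure is close to the ceiling of $0.1$ in Corollary 2. Sampling error does not explain its sign. We have $\hat q-\hat q_0\approx0.426$, while the margin of Section 3 at the 5% level is below $0.187$. So $\rho_2=0$ is rejected for any reference with $s_0\ge0.77$.

For an illustrative problem, take $c=0.7$ and $k=0.15$. The reference has $601/9<67$ false negatives per 1014 patients. However they are allocated, the following statements hold.

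- After a negative PCR, the probability of illness is at most $67/105<c$ for either scan result. After a positive PCR it is one. An ordered PCR is therefore followed.
- After a negative scan, treating yields at most $88/126-c<0$, and ordering yields $0.3(21/126)-k<0$. The patient is dismissed.
- After a positive scan, treating yields at most $647/888-c<0.029$, and ordering yields $0.3(580/888)-k>0.045$. The PCR is ordered.

The best blind protocol orders a PCR for everyone and earns $28.2/1014$. With CT the payoff is $40.8/1014$, an increase of about 45%. The same protocol is optimal, with the same gain, under every law in $\mathcal I$. This includes the law under which the scan is independent of infection.

## 5 Extensions and Discussion

### 5.1 Other pre-test probabilities

Let the clinical population have prevalence $\pi\in(0,1)$, and suppose that the joint performance of the two tests carries over from the study. In Definition 1, replace $\mathcal I$ by
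$$\mathcal Q_s=\{Q:\ Q(y=1)=\pi,\ \ Q(t,r\mid y)=P(t,r\mid y)\text{ for some }P\in\mathcal I\}.$$
Equation (1) continues to hold. Like dilation, worthlessness does not depend on $\pi$.

**Theorem 3.** *Both equivalences of Corollary 1 hold for every $\pi\in(0,1)$.*

### 5.2 An uncertain reference and the ranking of tests

Now suppose only that $s$ lies in a nonempty compact set $\mathcal S$, each point of which satisfies $1-s_0<q<s_1$. Take the worst cases in both $W$ and $W_0$ over $\bigcup_{s\in\mathcal S}\mathcal Q_s$.

**Theorem 4.** *Fix any $\pi\in(0,1)$ and any such $\mathcal S$.*

*(i) $\rho_n=D$ for all $n\ge4$.*

*(ii) Let $t$ and $t'$ be validated against the same reference in the same population. The guaranteed value of $t$ is at least that of $t'$ in every decision problem if and only if some stochastic matrix $\Lambda$ satisfies*
$$P(t'=i'\mid r=j)=\sum_i\Lambda(i'\mid i)\,P(t=i\mid r=j)\quad\text{for all }i',j.$$

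We have not obtained closed forms for $\rho_2$ and $\rho_3$ when $\pi\ne p$ or when $s$ is uncertain.

### 5.3 More than two classes

Return to the study population, but let $y$ and $r$ take values in $\{1,\dots,K\}$, with $K\ge2$.

**Proposition 1.** *If the $K\times K$ matrix $P(r,y)$ is known and invertible, then*
$$\sup_n\rho_n=1-\sum_i\min_jP(t=i\mid r=j).$$

### 5.4 Policy implications

Dilation is a reason to reject a test as a replacement for the reference, or when the reference cannot be used in practice, as with post-mortem examination. It is not a sufficient reason to reject a test for triage. A test costing $\kappa$ times the price of the reference has a positive guaranteed net value in some problem with at most $n$ actions exactly when $\kappa<\rho_n$. For a specified two-action use, Theorem 1 gives the exact amount worth paying.

## A Proofs for Section 2

A law in $\mathcal I$ is described by $x_{ij}=P(t=i,r=j,y=1)$, subject to
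$$0\le x_{ij}\le m_{ij},\qquad\sum_ix_{ij}=P(r=j,y=1).$$
The columns $j=0$ and $j=1$ can be chosen separately. Put
$$g_i(c)=x_{i1}-cm_{i1}\le(1-c)m_{i1},\qquad h_i(c)=cm_{i0}-x_{i0}\le cm_{i0}.$$
These sum over $i$ to $G(c)$ and $H(c)$. Under $P^\circ$ we have $x_{ij}=p_jm_{ij}$, so
$$g_i(c)=G(c)\,m_i\frac{q_i}{q},\qquad h_i(c)=H(c)\,m_i\frac{1-q_i}{1-q}.\tag{3}$$

The optimal payoff $V(\mu)=\max_a[\mu u(a,1)+(1-\mu)u(a,0)]$ at belief $\mu$ is convex and piecewise linear. With $n$ actions, it is an affine function plus $\sum_lw_l(\mu-c_l)^+$, with $w_l>0$ and at most $n-1$ *kinks* $c_l\in(0,1)$. The affine part does not affect $\Delta$, so we drop it. Then
$$B(P)=\sum_i\max\Big\{\sum_lw_l\big(g_i(c_l)-h_i(c_l)\big)^+,\ \sum_lw_l\big[g_i(c_l)^++(-h_i(c_l))^+\big]-km_i\Big\}.\tag{4}$$
The value $W_0$ is given by the same formula for a constant test.

**Lemma A1.** *Let $c\in(0,1)$.*

*(i) If $0\le\ell_i\le(1-c)m_{i1}$ and $\sum_i\ell_i\le G(c)$, column 1 can be chosen so that $g_i(c)\ge\ell_i$ for all $i$.*

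*(ii) If $0\le\ell_i\le cm_{i0}$ and $\sum_i\ell_i\le H(c)$, column 0 can be chosen so that $h_i(c)\ge\ell_i$ for all $i$.*

*(iii) $\nu(c)\le(1-c)\alpha_*$ and $\nu(c)\le c\beta_*$.*

*Proof.* Since $\sum_i\ell_i\le G(c)\le(1-c)q$, there are $g_i\in[\ell_i,(1-c)m_{i1}]$ with sum $G(c)$. The column $x_{i1}=cm_{i1}+g_i$ is feasible. Part (ii) is the same argument with $x_{i0}=cm_{i0}-h_i$.

For (iii), expand
$$G=(1-c)ps_1-c(1-p)(1-s_0),\qquad H=c(1-p)s_0-(1-c)p(1-s_1).$$
This gives $s_0G+(1-s_0)H=(1-c)\alpha_*$ and $(1-s_1)G+s_1H=c\beta_*$. Both convex combinations are positive and at least $\min\{G,H\}$. □

**Lemma A2.** *Let $f_i\in[0,1]$ and $P\in\mathcal I$. Suppose that at every kink $c$:*

*(i) the numbers $g_i(c)$ are all nonnegative or all nonpositive, and likewise the numbers $h_i(c)$;*

*(ii) if $\nu(c)>0$, then $\min\{g_i(c),h_i(c)\}\ge\nu(c)m_if_i$ for all $i$.*

*Then $\Delta\le k(1-\sum_im_if_i)$.*

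*Proof.* Let $R=\sum_lw_l[G(c_l)^++(-H(c_l))^+]$ and $\bar\nu=\sum_lw_l\nu(c_l)$. Since $G$ and $H$ are never both negative, $W_0=R-\min\{\bar\nu,k\}$.

By (i), the second entries in (4), before deducting $km_i$, sum to $R$. The difference $g^++(-h)^+-(g-h)^+$ is nonnegative, and it equals $\min\{g,h\}$ when $g,h\ge0$. Hence (ii) gives
$$B(P)\le R-\sum_im_i\min\{\bar\nu f_i,k\}\le R-\min\{\bar\nu,k\}\sum_im_if_i.$$
Subtract $W_0$ and use (1). □

Taking $P=P^\circ$ and $f_i=1$ shows that $\Delta=0$ whenever $\nu$ vanishes at every kink.

*Proof of Theorem 1.* By the last observation we may assume $\nu=\nu(c)>0$. Then $W_0=G-\min\{\nu,k\}$. Let $\ell_i=\min\{(1-c)m_{i1},cm_{i0},km_i\}$, so that $\sum_i\ell_i=L$.

After result $i$, not treating, treating, and following the reference contribute $0$, $g_i-h_i$, and $g_i-km_i$. The naive choice contributes at least $g_i-\ell_i$. So the naive protocol guarantees $G-L$. The better constant action guarantees $G-\nu$.

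Conversely, let $\theta=\min\{1,\nu/L\}$, with $\theta=1$ if $L=0$. Lemma A1 gives a law with $g_i,h_i\ge\theta\ell_i$ for all $i$. For this law,
$$B(P)=\sum_i\big(g_i-\min\{g_i,h_i,km_i\}\big)\le G-\theta L=G-\min\{\nu,L\}.$$
Thus $W=G-\min\{\nu,L\}$. If $\Delta>0$, then $L<\nu$, and the naive protocol attains $W$. □

*Proof of Theorem 2.* **Upper bounds.** Assume that $\nu$ is positive at some kink.

For any $n$, (3) shows that Lemma A2 applies to $P^\circ$ with $f_i=\min\{1,q_i/q,(1-q_i)/(1-q)\}$. Hence $\rho_n\le\Gamma(q,1-q)$. This equals $D$ because $m_if_i=\min\{m_i,F_1(i),F_0(i)\}$ and $m_i$ lies between $F_0(i)$ and $F_1(i)$.

With one kink $c$, take $f_i=\min\{1,q_i/\alpha_*,(1-q_i)/\beta_*\}$. By Lemma A1(iii), the numbers $\ell_i=\nu(c)m_if_i$ satisfy the hypotheses of both (i) and (ii) of that lemma. Lemma A2 gives $\Delta\le k\Gamma(\alpha_*,\beta_*)$. This is also within the bound claimed for $\rho_3$, since $\Gamma$ is nondecreasing in each argument.

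With two kinks $c_1<c_2$, suppose first that $\nu(c_1)\ge\nu(c_2)$. Take
$$f_i=\min\{1,\ q_i/q,\ (1-q_i)/\beta_*\}.$$
Choose column 1 as under $P^\circ$. By Lemma A1(ii) and (iii), choose column 0 so that $h_i(c_1)\ge\nu(c_1)m_if_i$. Since $h_i$ is nondecreasing, $h_i(c_l)\ge\nu(c_l)m_if_i\ge0$ at both kinks. The conditions on $g_i$ follow from (3). Lemma A2 gives $\Delta\le k\Gamma(q,\beta_*)$.

If $\nu(c_2)>\nu(c_1)$, take $f_i=\min\{1,q_i/\alpha_*,(1-q_i)/(1-q)\}$. Choose column 0 as under $P^\circ$, and column 1 so that $g_i(c_2)\ge\nu(c_2)m_if_i$. Since $g_i$ is nonincreasing, the same argument gives $\Delta\le k\Gamma(\alpha_*,1-q)$.

**Lower bounds.** Fix $\varepsilon\in(0,1)$ and set
$$k=p(1-p)J=q(p_1-p)=(1-q)(p-p_0).$$
Use the actions $u(0,y)=0$ and $u(1,y)=y-p$, together with none, one or both of
$$u(2,y)=y-p+\frac{1-\varepsilon}{\varepsilon}(y-p_1),\qquad u(-1,y)=\frac{1-\varepsilon}{\varepsilon}(p_0-y).$$
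The extra actions do not raise $V$ on $[p_0,p_1]$. So $W_0=0$, and an optimal blind protocol orders the reference and takes action $r$. Its payoff is $r(y-p)-k$.

Consider four deviations from it. The gains below are conditional on $(t,r,y)$.

(a) Take action $0$ without ordering. The gain is $k-r(y-p)\ge k(1-r/\alpha_*)$.

(b) Take action $1$ without ordering. The gain is $k+(1-r)(y-p)\ge k(1-(1-r)/\beta_*)$.

(a′) With probability $1-\varepsilon$, use (a). Otherwise order, and take action $2$ if $r=1$ and action $0$ if $r=0$. The gain is
$$(1-\varepsilon)[k-r(y-p)+r(y-p_1)]=(1-\varepsilon)k\Big(1-\frac rq\Big).$$

(b′) With probability $1-\varepsilon$, use (b). Otherwise order, and take action $1$ if $r=1$ and action $-1$ if $r=0$. The gain is
$$(1-\varepsilon)[k+(1-r)(y-p)+(1-r)(p_0-y)]=(1-\varepsilon)k\Big(1-\frac{1-r}{1-q}\Big).$$

None of the four final expressions involves $y$. Under every $P\in\mathcal I$, conditioning on $t=i$ replaces $r$ by $q_i$. Select one of (a), (a′) and one of (b), (b′), and use each after the results for which its expression is positive. These two sets of results are disjoint.

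The pair (a), (b) guarantees $k\Gamma(\alpha_*,\beta_*)$ with two actions. The pairs (a′), (b) and (a), (b′) need three actions, and guarantee at least $(1-\varepsilon)k\Gamma(q,\beta_*)$ and $(1-\varepsilon)k\Gamma(\alpha_*,1-q)$. The pair (a′), (b′) needs four and guarantees $(1-\varepsilon)k\Gamma(q,1-q)$. Let $\varepsilon\to0$. □

*Proof of Corollary 1.* The equation $\Gamma(\alpha_*,\beta_*)=0$ says that $\alpha_*\le q_i\le1-\beta_*$ for all $i$, which is (2). If $\rho_3=0$, then $q_i\ge q$ for all $i$, and hence $q_i=q$. Conversely, independence gives $D=0$. □

*Proof of Corollary 2.* Under a law that makes $t$ and $y$ independent,
$$m_{i1}\ge P(t=i,y=1)-P(r=0,y=1)=p\,[m_i-(1-s_1)].$$
Call result $i$ *low* if $q_i<\alpha_*$. Its contribution to $\rho_2$ is $m_i-m_{i1}/(pJ)\le m_i-m_{i1}/p\le1-s_1$. The display and $m_{i1}<pJm_i$ also give $(1-J)m_i<1-s_1$. Symmetrically, a *high* result, with $1-q_i<\beta_*$, contributes at most $1-s_0$ and has $(1-J)m_i<1-s_0$.

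The two results cannot both be low or both be high, since $\alpha_*\le q\le1-\beta_*$. One of each would give $1-J<1-J$. This proves the upper bound in (i).

For sharpness, let $z$ be independent of $y$ and take the values $0,1,*$ with probabilities $1-s_1,\,1-s_0,\,J$. Put $r=y$ if $z=*$, and $r=z$ otherwise. This reference has accuracy $s$. If $s_0<1$, the test $t=\mathbf 1\{z=1\}$ is independent of $y$, with $m_1=1-s_0$, $q_1=1$ and $m_{01}=pJ$. Hence
$$\rho_2\ge1-s_0,\qquad \rho_3\ge\Gamma(q,\beta_*)\ge1-\frac{pJ}{1-s_0+pJ}.$$
The last bound tends to one as $p\to0$. If $s_1<1$, the test $\mathbf 1\{z\ne0\}$ gives the symmetric bounds. Flipping $t$ independently with a small probability secures Assumption 2 and preserves independence from $y$. Continuity of the formulas and $\rho_3\le D\le1$ complete the proof. □

## B Proofs for Section 5

The next two lemmas allow any finite ranges for $r$ and $y$. We identify a decision problem with $(V,k)$, where $V$ is a maximum of finitely many linear functions of the belief about $y$.

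**Lemma B1.** *In each setting of Section 5, $\Delta\le k(1-\tau)$, where $\tau=\sum_i\min_jF_j(i)$.*

*Proof.* Let $\phi(i)=\min_jF_j(i)$. Given a protocol $\sigma$, construct a blind one as follows. With probability $\tau$, draw a substitute result from $\phi/\tau$. Otherwise order $r$ and draw it from $(F_r-\phi)/(1-\tau)$. Then follow $\sigma$ with the substitute result, paying for $r$ at most once.

Given $(r,y)$, the substitute result has law $F_r$. For each admissible law of $(r,y)$, the blind protocol therefore reproduces the payoff of $\sigma$ under the admissible law with $t$ and $y$ independent given $r$, at an extra cost of at most $k(1-\tau)$. Taking worst cases gives $W_0\ge W-k(1-\tau)$. □

**Lemma B2.** *Let $\mathcal Q$ be a compact convex set of laws and let $Q^*\in\mathcal Q$. Let $\Phi\ge0$ be a maximum of finitely many linear functions of the belief. Suppose that, on $\mathcal Q$, $\mathbb E_Q\Phi(Q(\cdot\mid t,r))=0$ exactly when $Q=Q^*$. Then, as $M\to\infty$, the maximin value of $(V+M\Phi,k)$ over $\mathcal Q$ converges to the Bayesian value of $(V,k)$ at $Q^*$.*

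*Proof.* Write $B_M$ for the Bayesian value of $(V+M\Phi,k)$, and let $Q_M$ minimize it. By the minimax theorem, the maximin value is $B_M(Q_M)$.

Under $Q^*$, $\Phi$ vanishes at the posteriors given $(t,r)$, and by convexity at those given $t$. So $B_M(Q^*)=B_0(Q^*)$. Since always ordering is feasible,
$$B_0(Q^*)\ge B_M(Q_M)\ge\min V-k+M\,\mathbb E_{Q_M}\Phi(Q_M(\cdot\mid t,r)).$$
The last expectation thus tends to zero. It is a sum of maxima of linear functions of the law, so it is continuous. Compactness gives $Q_M\to Q^*$. Finally, $B_M(Q_M)\ge B_0(Q_M)\to B_0(Q^*)$. □

*Proof of Theorem 3.* Let $\pi_j=Q(y=1\mid r=j)$, and let $Q^\circ\in\mathcal Q_s$ correspond to $P^\circ$. For a threshold $c$, put $v=\mathbb E_Q[r(y-c)]$, which is constant on $\mathcal Q_s$. Define the linear functions
$$A_i(Q)=\mathbb E_Q\big[\mathbf 1\{t=i\}(r(y-c)-v)\big],\qquad C_i(Q)=\mathbb E_Q\big[\mathbf 1\{t=i\}(y-c)\big].$$

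**Condition (2) implies $\rho_2=0$.** By exchanging the labels of $y$, $r$ and the actions, assume $c\ge\pi$. If $c\ge\pi_1$, never treating is optimal under $Q^\circ$, so $\Delta=0$. Otherwise $v>0$ and $W_0=(v-k)^+$.

Let $d_i=q_i-q$. Make $t$ independent of $y$, with marginal $(m_i)$, and set
$$P(r=1\mid t=i,y)=P(r=1\mid y)+d_i.$$
By (2) these are probabilities. The law has both required marginals, as $\sum_im_id_i=0$. Let $Q^\perp$ be its image in $\mathcal Q_s$.

Put $\omega=Q(r=0)>1-s_1$ and $\gamma=v/(q(1-q))$. Using $F_1(i)-F_0(i)=m_id_i/(q(1-q))$, we get
$$\begin{aligned}
A_i(Q^\perp)&=-(c-\pi)m_id_i,& C_i(Q^\perp)&=-(c-\pi)m_i,\\
A_i(Q^\circ)&=\gamma\omega m_id_i,& C_i(Q^\circ)&=\gamma m_id_i-(c-\pi)F_0(i).
\end{aligned}$$
Let $Q$ mix $Q^\perp$ and $Q^\circ$ with weights proportional to $\gamma\omega$ and $c-\pi$. Then $A_i(Q)=0$. Also $C_i(Q)$ is at most a positive multiple of $\gamma(c-\pi)m_i(d_i-\omega)$, which is nonpositive by (2).

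After result $i$, treating the patients with $r=1$ thus contributes $vQ(t=i)$. Treating those with $r=0$, or treating everyone, contributes at most zero. Hence $B(Q)=(v-k)^+=W_0$.

**$\rho_2=0$ implies (2).** Take $c=\pi$ and $k=v=\pi(1-\pi)J$, so that $W_0=0$. If $\Delta=0$, some $Q$ satisfies
$$0=B(Q)\ge\sum_i\max\{0,A_i(Q),C_i(Q)\}.$$
The $A_i$ and the $C_i$ each sum to zero, so they all vanish. From $C_i=0$, $t$ is independent of $y$ and $Q(t=i)=m_i$. From $A_i=0$, the underlying study law satisfies
$$P(r=1\mid t=i,y=1)-P(r=1\mid t=i,y=0)=J.$$
Hence $q_i=pJ+P(r=1\mid t=i,y=0)$, with the last term in $[0,1-J]$. This is (2).

**Three or more actions.** Add to the last problem an action with payoff $(y-\pi)+(y-\pi_1)$. Still $W_0=0$. If $B(Q)=0$, the preceding conclusions hold, and in addition
$$\mathbb E_Q[\mathbf 1\{t=i\}\,r(y-\pi_1)]\le0\quad\text{for all }i.$$
These terms sum to zero, so they vanish. Thus $t$ and $y$ are independent given $r=1$, and $Q(t=i\mid r=1)=F_1(i)$. Now $0=A_i(Q)=v(F_1(i)-m_i)$, so $t$ and $r$ are independent in the study. The converse follows from Lemma B1. □

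*Proof of Theorem 4.* Let $\mathcal Q$ be the convex hull of $\bigcup_s\mathcal Q_s$. Passing to it changes no worst case. It is compact, because $\mathcal S$ is compact and the study prevalence is continuous in $s$ with values in $(0,1)$.

Let $s^*$ minimize $s_0+s_1$ on $\mathcal S$, with ties broken by the smallest $s_0$. Let $J^*$, $\pi_0$, $\pi_1$ and $Q^*=Q^\circ$ be the objects belonging to $s^*$, and put
$$\Phi(\mu)=(\pi_0-\mu)^++(\mu-\pi_1)^+.$$
We verify the hypothesis of Lemma B2. The expectation of $\Phi$ vanishes at $Q^*$. Suppose it vanishes at $Q\in\mathcal Q$, so that all posteriors given $(t,r)$ lie in $[\pi_0,\pi_1]$.

The accuracy of $r$ under $Q$ is a mixture of points of $\mathcal S$. Its index therefore satisfies $J'\ge J^*$. Its posteriors $\pi_0'<\pi<\pi_1'$ lie in $[\pi_0,\pi_1]$. The covariance of $r$ and $y$ is $\pi(1-\pi)J'=Q(r=1)(\pi_1'-\pi)=Q(r=0)(\pi-\pi_0')$, so
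$$\frac1{\pi(1-\pi)J'}=\frac1{\pi_1'-\pi}+\frac1{\pi-\pi_0'}\ge\frac1{\pi_1-\pi}+\frac1{\pi-\pi_0}=\frac1{\pi(1-\pi)J^*}.$$
Equality must hold. Hence $\pi_j'=\pi_j$, and the mixture equals $s^*$. By the choice of $s^*$, every component of the mixture equals $s^*$, and so $Q\in\mathcal Q_{s^*}$. Given $r=j$, the posteriors average to the endpoint $\pi_j$ and must all equal it. Thus $Q=Q^*$.

Lemma B2 therefore applies to $W$. The same argument with a constant test applies it to $W_0$.

(i) Take $V(\mu)=(\mu-\pi)^+$ and $k=\pi(1-\pi)J^*$. At $Q^*$ the blind value is zero, and treating after result $i$ without ordering contributes $k(F_1(i)-F_0(i))$. So $B(Q^*)\ge kD$. The function $V+M\Phi$ has at most three kinks and needs at most four actions. Letting $M\to\infty$ gives $\rho_4\ge D$. Lemma B1 gives $\rho_n\le D$.

(ii) If $\Lambda$ exists, apply it to $t$ and then use an optimal protocol for $t'$. Every law admissible for $t$ induces a law admissible for $t'$, so the guarantee carries over.

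Conversely, take any finite decision problem $\tilde u(a,r)$ whose state is $r$. Since $\pi_0\ne\pi_1$, there is a payoff $u$ with $\mathbb E_{Q^*}[u(a,y)\mid r]=\tilde u(a,r)$. Let $V$ be its value function and take $k>\max\tilde u-\min\tilde u$. Ordering is then never optimal at $Q^*$. Compare the tests in the problems $(V+M\Phi,k)$ and let $M\to\infty$. It follows that $t$ has at least the Bayesian value of $t'$ in $\tilde u$, under the full-support prior $Q^*(r)$. By Blackwell (1953), this inequality for all finite decision problems is equivalent to the existence of $\Lambda$. □

*Proof of Proposition 1.* Lemma B1 gives the upper bound. By invertibility, each belief has a unique expansion $\mu=\sum_j\lambda_j(\mu)P(\cdot\mid r=j)$, with linear coefficients that sum to one. Put $\Phi=\sum_j(-\lambda_j)^+$.

If $\Phi$ vanishes at all posteriors given $(t,r)$, their coefficients are nonnegative. Given $r=j$, each $\lambda_l$ with $l\ne j$ has mean zero and so vanishes. The law is therefore $P^\circ$, and Lemma B2 applies.

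Take $k=1$ and $V(\mu)=\max_j\{-\lambda_j(\mu)/P(r=j)\}$. In $(V+M\Phi,k)$ the blind value is $-1$ for every $M$. Under $P^\circ$, using $t$ and never ordering earns $-\sum_i\min_jF_j(i)$. Let $M\to\infty$. □
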